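# Sensitivity analysis in parametric nonconvex minimax programming without inner semicontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Hung, Ngoan and Tuyen estimated the Mordukhovich subdifferential of the optimal value function $\mu$ of a parametric nonconvex minimax problem in Asplund spaces by the multipliers at one solution. They assumed metric qualification conditions and inner semicontinuity of the solution map. We keep a single metric qualification condition and drop the second assumption. Using descent properties of $\mu$, we describe a set of subgradients that are represented by multipliers at the given solution. Under inner semicontinuity this set contains the whole subdifferential. It is the largest possible when $\mu$ is lower semicontinuous and either the parameter space is finite-dimensional, or that space is separable and $\mu$ is locally Lipschitz. In these cases we characterize the value functions for which the full estimate needs no assumption on the solution map. If the parameter space or the decision space is separable, the full estimate holds at every qualified solution, outside a meager subset of the graph of $\mu$. If $\mu$ is semialgebraic, it suffices that approximate solutions of a fixed polynomial accuracy converge.

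**Keywords** Parametric minimax programming · Optimal value function · Mordukhovich subdifferential · Inner semicontinuity · Descent arcs · Baire category

**Mathematics Subject Classification** 49J52 · 49K35 · 90C31 · 90C46

## 1 Introduction

A *discrete minimax problem* asks for a feasible point at which the largest of finitely many functions is as small as possible. Such problems arise in approximation theory, games and multiobjective optimization. When the data depend on a parameter $x$, *sensitivity analysis* seeks to express the subgradients of the *optimal value function* $\mu$ through multipliers.

For nonconvex and non-Lipschitz data in Asplund spaces, An, Hung, Ngoan and Tuyen [1, Theorem 4.1] proved the estimate
$$\partial\mu(\bar x)\subset\mathcal L(\bar x,\bar y).\tag{E}$$
Here $\partial$ is the Mordukhovich subdifferential, $\bar y$ is a solution at the parameter $\bar x$, and $\mathcal L(\bar x,\bar y)$ is the multiplier set defined in Sect. 2. Their theorem has two kinds of hypotheses. The *metric qualification conditions*, which come from [9, 10, 15], concern only the data near $(\bar x,\bar y)$. The *inner semicontinuity* of the solution map requires the perturbed problems to have global solutions converging to $\bar y$. It fails when solutions jump, escape to infinity, or cease to exist. This paper is about the second hypothesis.

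Several ways around it are known. Fréchet subgradients can be estimated without it [14], and convex or nearly convex problems do not need it [17]. For limiting subgradients in nonconvex problems, one can assume inner semicompactness instead and take a union over all solutions [13, Theorem 1.108]. Approximate minimizers have also long been used, both for subgradients [10, 16] and for directional derivatives [4, Chapter 4]. Directional subdifferentials are estimated by Bai and Ye [2] and, in Asplund spaces, by Mao and Ye [11], who use directional inner semicompactness or a weaker flatness condition. We do not treat directional estimates. The conditions in these works are sufficient ones. To our knowledge, it has not been determined which limiting subgradients a given solution must represent when nothing is assumed about the solution map.

Under one qualification condition, which follows from those of [1], we prove the following.

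1. Any family of feasible points approaching $(\bar x,\bar y)$, optimal or not, determines a set $\partial_S\mu(\bar x)$ contained in $\mathcal L(\bar x,\bar y)$ (Theorem 4.1). The family may consist of $(\bar x,\bar y)$ alone. Theorem 4.1 of [1] is a special case.
2. Let $\mu$ be lower semicontinuous. Suppose that the parameter space is finite-dimensional, or that it is separable and $\mu$ is Lipschitz around $\bar x$. Then $\partial_S\mu(\bar x)$ cannot be enlarged. In particular, (E) holds at all qualified solutions of all problems with value function $\mu$ if and only if every limiting subgradient satisfies an upper Dini inequality along finite-dimensional Lipschitz arcs (Theorem 4.2).
3. If one of the two spaces is separable, inner semicontinuity can be deleted from [1, Theorem 4.1] outside a meager subset of the graph of $\mu$ (Theorem 4.3). Neither compactness nor solvability of the perturbed problems is needed. Examples show that separability cannot be omitted and that "meager" cannot be replaced by "of measure zero".
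4. If $\mu$ is semialgebraic, exact solutions may be replaced by $\|x-\bar x\|^\kappa$-optimal ones, with $\kappa$ depending only on $\mu$ (Theorem 4.4).

The proofs borrow three classical ideas. Building descent curves by repeated minimization on balls goes back to Marino, Saccon and Tosques [12]; see also Drusvyatskiy, Ioffe and Lewis [5]. The majorant in Proposition 3.3 is constructed like a viability kernel. The category arguments are of the type used by Fort [7] and by Giles and Sciffer [8]. For an upper semicontinuous solution map with nonempty compact values, Fort's theorem already gives generic inner semicontinuity, so the point of item 3 is that no such property is assumed.

Section 2 contains the definitions and the known results that we use. Section 3 relates multipliers to descent and derives optimality conditions. The sensitivity theorems are proved in Sect. 4, and Sect. 5 lists what remains open.

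Throughout, $X$ and $Y$ are Asplund spaces, products carry the sum norm, $\mathbb B(x,\rho)$ is an open ball, and $\mathbb B_{X^*}$ is the closed dual unit ball. We write l.s.c. and u.s.c. for lower and upper semicontinuous, and $\delta_C$ for the indicator function of a set $C$.

## 2 Preliminaries

Let $K=\{1,\dots,m\}$, $G:X\rightrightarrows Y$, and $\varphi_k:X\times Y\to\mathbb R\cup\{+\infty\}$ for $k\in K$. We study the problem
$$\min_{y\in G(x)}\ \max_{k\in K}\varphi_k(x,y).\tag{$P_x$}$$
Put $\varphi=\max_k\varphi_k$ and $f=\varphi+\delta_{\operatorname{gph}G}$. The optimal value function and the solution map are
$$\mu(x)=\inf_{y\in Y}f(x,y),\qquad M(x)=\{y\in G(x)\mid\varphi(x,y)=\mu(x)\}.$$

For $h:X\to[-\infty,+\infty]$, let $\operatorname{gph}h=\{(x,h(x))\mid h(x)\in\mathbb R\}$. We write $u_n\xrightarrow{h}\bar x$ if $u_n\to\bar x$ and $h(u_n)\to h(\bar x)$. The map $M$ is *$\mu$-inner semicontinuous* at $(\bar x,\bar y)$ if every sequence $u_n\xrightarrow{\mu}\bar x$ admits $y_n\in M(u_n)$ with $y_n\to\bar y$.

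If $h(u)$ is finite and $\eta\ge0$, set
$$\widehat\partial_\eta h(u)=\Big\{x^*\ \Big|\ \liminf_{x\to u}\frac{h(x)-h(u)-\langle x^*,x-u\rangle}{\|x-u\|}\ge-\eta\Big\},\qquad\widehat\partial=\widehat\partial_0.$$
The Mordukhovich normal cone $N$, the subdifferential $\partial$ and the singular subdifferential $\partial^\infty$ are those of [13]. By [13, Theorem 1.89], for any $h$ finite at $\bar x$,
$$x^*\in\partial h(\bar x)\iff\exists\,u_n\xrightarrow{h}\bar x,\ \eta_n\downarrow0,\ x_n^*\in\widehat\partial_{\eta_n}h(u_n)\text{ with }x_n^*\xrightarrow{w^*}x^*.\tag{2.1}$$

Finitely many sets $C_i$ satisfy the *metric qualification condition* (MQC) at a common point $\bar w$ if, for some $\gamma>0$,
$$d\Big(w,\bigcap_iC_i\Big)\le\gamma\sum_id(w,C_i)\quad\text{for all }w\text{ near }\bar w.$$
We use three known results.

**Theorem 2.1** *Let $Z$ be an Asplund space.*

(i) (See [15, Theorem 3.8], [16, Theorem 6.41].) *If sets $C_i\subset Z$ are closed around $\bar w$ and satisfy* (MQC) *there, then $N(\bar w;\bigcap_iC_i)\subset\sum_iN(\bar w;C_i)$.*

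(ii) (See [13, Theorem 2.33].) *Let $g$ be finite at $\hat z$ and l.s.c. around it, let $\psi$ be Lipschitz, and let $\hat z$ be a local minimizer of $g+\psi$. For every $\eta>0$ there are $z,z'$ within distance $\eta$ of $\hat z$ such that $|g(z)-g(\hat z)|\le\eta$ and $0\in\widehat\partial g(z)+\widehat\partial\psi(z')+\eta\mathbb B_{Z^*}$.*

(iii) (Ekeland [6].) *If $g$ is l.s.c. and bounded below on a complete metric space and $g(z_0)<\infty$, there is a point $z$ which minimizes $g+d(\cdot,z)$ and satisfies $g(z)+d(z,z_0)\le g(z_0)$.*

Let $\bar z=(\bar x,\bar y)\in\operatorname{gph}G$ with $\varphi(\bar z)$ finite. Let $I=\{k\mid\varphi_k(\bar z)=\varphi(\bar z)\}$, and let $\Lambda$ be the set of nonnegative $(\lambda_k)_{k\in I}$ with sum $1$. Write $\lambda\circ\partial$ for $\lambda\partial$ if $\lambda>0$ and for $\partial^\infty$ if $\lambda=0$. Define
$$\mathcal R(\bar z)=\bigcup_{\lambda\in\Lambda}\sum_{k\in I}\lambda_k\circ\partial\varphi_k(\bar z)+N(\bar z;\operatorname{gph}G),\qquad\mathcal L(\bar z)=\{x^*\mid(x^*,0)\in\mathcal R(\bar z)\}.$$

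**Definition 2.1** The point $\bar z$ is *qualified* if:

- $\operatorname{gph}G$ is closed;
- $\varphi_k$ is l.s.c. around $\bar z$ for $k\in I$, and u.s.c. at $\bar z$ for $k\notin I$;
- the sets $\operatorname{gph}G\times\mathbb R$ and $\operatorname{epi}\varphi_k$, $k\in I$, together satisfy (MQC) at $(\bar z,\varphi(\bar z))$.

**Remark 2.1** Under the hypotheses of [1, Theorem 4.1] the point $\bar z$ is qualified: substitute the metric inequality assumed there in (iii) into the one assumed in (ii).

It is also qualified if $\operatorname{gph}G$ is closed and all $\varphi_k$ are Lipschitz around $\bar z$, say with constant $L\ge1$. Indeed, let $w=(z,r)$ be near $(\bar z,\varphi(\bar z))$, and let $z'\in\operatorname{gph}G$ be near $\bar z$. The point $(z',\max\{r,\varphi(z')\})$ lies in all the sets, and its distance from $w$ is at most $(1+L)\|z-z'\|+\max_{k\in I}(\varphi_k(z)-r)^+$. Moreover, $(\varphi_k(z)-r)^+\le L\,d(w,\operatorname{epi}\varphi_k)$.

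We now introduce the notions on which the paper rests. The first expresses that $h-x^*$ cannot keep decreasing at a linear rate in small steps.

**Definition 2.2** Let $h:X\to[-\infty,+\infty]$, $x^*\in X^*$, $\varepsilon>0$, and let $p$ be a continuous seminorm on $X$. A point $(u,r)\in X\times\mathbb R$ is an *$(\varepsilon,p)$-trap for $(h,x^*)$* if, for some $\tau>0$ and some integer $J\ge1$ with $J\tau\le\varepsilon$, no chain $x_0=u,x_1,\dots,x_J$ satisfies
$$\|x_i-x_{i-1}\|\le\tau,\qquad h(x_i)\le r+\langle x^*,x_i-u\rangle-\varepsilon i\tau-\sum_{j=1}^ip(x_j-x_{j-1})\tag{2.2}$$
for all $i=1,\dots,J$.

Taking $J=1$, we see that $(u,r)$ is a trap if, for some $\tau\in(0,\varepsilon]$,
$$h(x)>r+\langle x^*,x-u\rangle-p(x-u)-\varepsilon\tau\quad\text{whenever }\|x-u\|\le\tau.\tag{2.3}$$

**Definition 2.3** Let $h(\bar x)$ be finite, $\bar w=(\bar x,h(\bar x))$, and $\bar w\in S\subset\operatorname{epi}h$. We write $x^*\in\partial_Sh(\bar x)$ if there are positive numbers $\varepsilon_n\to0$, continuous seminorms $p_n$ tending to $0$ pointwise, and $(\varepsilon_n,p_n)$-traps $(u_n,r_n)\in S$ for $(h,x^*)$ that converge to $\bar w$. For $S=\{\bar w\}$ we write $\partial_\circ h(\bar x)$.

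The seminorms account for weak\* convergence. For the sequences in (2.1), inequality (2.3) holds at $(u_n,h(u_n))$ with $\varepsilon=3\eta_n$, $p=|\langle x_n^*-x^*,\cdot\rangle|$ and all small $\tau$. For a Fréchet subgradient we may take $u_n=\bar x$. Hence
$$\widehat\partial h(\bar x)\subset\partial_\circ h(\bar x),\qquad\partial h(\bar x)\subset\partial_{\operatorname{gph}h}h(\bar x).\tag{2.4}$$

For $V\subset Y$, let $\mathcal E(V)=\{(x,r)\mid f(x,y)\le r\text{ for some }y\in V\}$.

**Definition 2.4** Let $\mu(\bar x)$ be finite, $\bar y\in M(\bar x)$ and $\bar w=(\bar x,\mu(\bar x))$. A set $S$ with $\bar w\in S\subset\operatorname{epi}\mu$ is *attached to $\bar y$* if every neighborhood $V$ of $\bar y$ admits a neighborhood $U$ of $\bar w$ with $S\cap U\subset\operatorname{cl}\mathcal E(V)$.

The set $\{\bar w\}$ is attached to every solution. If $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)$, then $\operatorname{gph}\mu$ is attached to $\bar y$.

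## 3 Optimality conditions

### 3.1 Multipliers generated by traps

The first proposition is the calculus step of [1], carried out with one application of the intersection rule.

**Proposition 3.1** *If $\bar z$ is qualified, then $f$ is l.s.c. around $\bar z$ and $\partial f(\bar z)\subset\mathcal R(\bar z)$.*

**Proof** Choose $a<\varphi(\bar z)$ with $\varphi_k(\bar z)<a$ for all $k\notin I$. Near $\bar z$, the inactive functions are below $a$ and the active ones are above $a$. So $f=\max_{k\in I}\varphi_k+\delta_{\operatorname{gph}G}$ near $\bar z$, and $f$ is l.s.c. there.

Let $z^*\in\partial f(\bar z)$. Theorem 2.1(i) gives
$$(z^*,-1)=(z_0^*,0)+\sum_{k\in I}(z_k^*,-\lambda_k),$$
where $z_0^*\in N(\bar z;\operatorname{gph}G)$ and $(z_k^*,-\lambda_k)\in N((\bar z,\varphi_k(\bar z));\operatorname{epi}\varphi_k)$. Normals to an epigraph have a nonpositive last coordinate. Thus $\lambda\in\Lambda$ and $z_k^*\in\lambda_k\circ\partial\varphi_k(\bar z)$. $\square$

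**Lemma 3.1** *Let $Z$ be a Banach space with an equivalent norm $|\cdot|$, and let $\rho>0$ and $J\in\mathbb N$. Suppose that $g$ is finite at $z^0$, and l.s.c. and bounded below on $B=\{z\mid\|z-z^0\|\le J\rho\}$. Then at least one of the following holds:*

(a) *some $\hat z\in B$ with $g(\hat z)\le g(z^0)$ is a local minimizer of $g+|\cdot-\hat z|$;*

(b) *there are $z^1,\dots,z^J$ with $\|z^i-z^{i-1}\|=\rho$ and $g(z^i)\le g(z^{i-1})-|z^i-z^{i-1}|$ for all $i$.*

**Proof** Given $z^{i-1}$, apply Theorem 2.1(iii) on the ball $\{z\mid\|z-z^{i-1}\|\le\rho\}\subset B$ with the metric induced by $|\cdot|$. We get a point $z^i$ that minimizes $g+|\cdot-z^i|$ on this ball and satisfies the inequality in (b). If $z^i$ is interior to the ball, (a) holds. Otherwise $\|z^i-z^{i-1}\|=\rho$, and we continue. $\square$

**Proposition 3.2** *Let $\mu(\bar x)$ be finite, let $\bar y\in M(\bar x)$, and let $f$ be l.s.c. around $\bar z=(\bar x,\bar y)$. If $S$ is attached to $\bar y$ and $x^*\in\partial_S\mu(\bar x)$, then $(x^*,0)\in\partial f(\bar z)$.*

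**Proof** Take $(u_n,r_n)$, $\varepsilon_n$, $p_n$ from Definition 2.3, and the corresponding $\tau_n$, $J_n$ from Definition 2.2. Put
$$g(x,y)=f(x,y)-\langle x^*,x\rangle,\qquad|(x,y)|_n=4\varepsilon_n\|(x,y)\|+p_n(x).$$
Since $S$ is attached, there are $\rho_n\to0$ with $(u_n,r_n)\in\operatorname{cl}\mathcal E(\mathbb B(\bar y,\rho_n))$ for large $n$. We can therefore choose $z_n^0=(u_n',y_n)\to\bar z$ such that
$$\|u_n'-u_n\|\le\tau_n/2,\qquad g(z_n^0)+p_n(u_n'-u_n)\le r_n-\langle x^*,u_n\rangle+\varepsilon_n\tau_n.\tag{3.1}$$
The function $g$ is l.s.c. and bounded below near $\bar z$, and $J_n\tau_n\to0$. So, for large $n$, Lemma 3.1 applies at $z_n^0$ with the norm $|\cdot|_n$, $\rho=\tau_n/2$ and $J=J_n$.

Suppose that (b) occurs, and drop the index $n$. Let $x_i$ be the $X$-component of $z^i$ for $i\ge1$, and put $x_0=u$. Then $\|x_i-x_{i-1}\|\le\tau$ for all $i$. Add the inequalities in (b), and use (3.1) together with $p(x_1-u')\ge p(x_1-u)-p(u'-u)$. This gives
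$$\mu(x_i)-\langle x^*,x_i\rangle\le g(z^i)\le r-\langle x^*,u\rangle+\varepsilon\tau-2\varepsilon i\tau-\sum_{j=1}^ip(x_j-x_{j-1}).$$
Since $1-2i\le-i$, the chain satisfies (2.2) for $h=\mu$. This contradicts the choice of $\tau$ and $J$.

Hence (a) occurs, at points $\hat z_n\to\bar z$. By (3.1), $\limsup_ng(\hat z_n)\le g(\bar z)$, and lower semicontinuity gives $g(\hat z_n)\to g(\bar z)$. Theorem 2.1(ii) yields points $z_n\xrightarrow{g}\bar z$, elements $z_n^*\in\widehat\partial g(z_n)$, and subgradients $\zeta_n$ of the convex function $|\cdot-\hat z_n|_n$ such that $\|z_n^*+\zeta_n\|\to0$. For each fixed $z$ we have $|\langle\zeta_n,z\rangle|\le|z|_n\to0$. Thus $z_n^*\xrightarrow{w^*}0$. Since $z_n^*+(x^*,0)\in\widehat\partial f(z_n)$, the assertion follows from (2.1). $\square$

Taking $Y=\{0\}$, we obtain for every proper l.s.c. function $h$, and every $S$ as in Definition 2.3,
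$$\partial_Sh(\bar x)\subset\partial h(\bar x).\tag{3.2}$$

### 3.2 Descent arcs

Traps have a simpler description under the following hypothesis.

**(H)** The function $\nu:X\to\mathbb R\cup\{+\infty\}$ is l.s.c. and finite at $\bar x$. Either $\dim X<\infty$, or $X$ is separable and $\nu$ is Lipschitz around $\bar x$.

**Proposition 3.3** *Assume* (H), *and let $\bar w=(\bar x,\nu(\bar x))\in S\subset\operatorname{epi}\nu$. For $x^*\in X^*$ the following are equivalent.*

(a) $x^*\notin\partial_S\nu(\bar x)$.

(b) *There are a finite-dimensional subspace $F\subset X$, a number $c>0$ and a neighborhood $U$ of $\bar w$ such that each $(u,r)\in S\cap U$ admits a $1$-Lipschitz arc $\sigma:[0,c]\to u+F$ with $\sigma(0)=u$ and*
$$\nu(\sigma(s))\le r+\langle x^*,\sigma(s)-u\rangle-cs\quad\text{for all }s\in[0,c].$$

(c) *There are an l.s.c. function $g\ge\nu$ and a neighborhood $U$ of $\bar w$ such that $S\cap U\subset\operatorname{epi}g$ and $x^*\notin\partial g(\bar x)$.*

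**Proof** After a translation and the subtraction of an affine function, with the corresponding change of $S$, we may assume that $\bar x=0$, $\nu(0)=0$ and $x^*=0$.

(a)⇒(b). If $\dim X<\infty$, let $F_n=X$ and $p_n=0$. Otherwise let $F_n$ be increasing finite-dimensional subspaces with dense union, and let $p_n=L\,d(\cdot,F_n)$, where $L$ is a Lipschitz constant of $\nu$ near $0$. In both cases $p_n\to0$ pointwise. By (a), for all large $n$ the set $S\cap\mathbb B(\bar w,1/n)$ contains no $(1/n,p_n)$-trap. Fix such an $n$, and put $\varepsilon=1/n$, $F=F_n$, $U=\mathbb B(\bar w,\varepsilon)$. In the second case take $n$ so large that $\nu$ is $L$-Lipschitz on $\mathbb B(0,3\varepsilon)$.

Let $(u,r)\in S\cap U$, $J\in\mathbb N$ and $\tau=\varepsilon/J$. There is a chain satisfying (2.2) with $h=\nu$ and $p=p_n$. Let $e_j$ be a point of $F$ nearest to $x_j-x_{j-1}$, so that $\|e_j\|\le2\tau$, and put $x_i'=u+\sum_{j\le i}e_j$. In the first case $x_i'=x_i$. In the second, $L\|x_i'-x_i\|\le\sum_{j\le i}p_n(x_j-x_{j-1})$. In both cases,
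$$\nu(x_i')\le r-\varepsilon i\tau,\qquad i=0,\dots,J.$$
The polygonal arc passing through $x_i'$ at time $i\tau$ is $2$-Lipschitz and lies in $u+F$. By the Arzelà–Ascoli theorem, a subsequence of these arcs converges uniformly as $J\to\infty$. By lower semicontinuity the limit $\tilde\sigma$ satisfies $\nu(\tilde\sigma(s))\le r-\varepsilon s$ on $[0,\varepsilon]$. Take $c=\varepsilon/2$ and $\sigma(s)=\tilde\sigma(s/2)$.

(b)⇒(c). Put $b=-c^2/2$, and shrink $U$ so that $|r|<c^2/2$ for $(u,r)\in U$. Let $D$ consist of all $(x,r)$ with $r\ge b$ for which some $1$-Lipschitz arc $\sigma:[0,\infty)\to x+F$ satisfies
$$\sigma(0)=x,\qquad\nu(\sigma(s))\le\max\{r-cs,b\}\quad\text{for all }s\ge0.$$
Taking $s=0$ shows that $D\subset\operatorname{epi}\nu$. Extending the arcs in (b) by constants shows that $S\cap U\subset D$. The set $D$ is closed, by the Arzelà–Ascoli theorem applied to the arcs $\sigma-\sigma(0)$ in $F$ and by lower semicontinuity. If $(x,r)\in D$ and $r'>r$, then $(x,r')\in D$: wait at $x$ for the time $(r'-r)/c$ and then follow $\sigma$. Therefore $D=\operatorname{epi}g$ for an l.s.c. function $g\ge\nu$, and $g(0)=0$.

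Suppose that $b<g(x)<\infty$, and let $\sigma$ be an arc for $(x,g(x))$. The shifted arcs $\sigma(s+\cdot)$ show that $g(\sigma(s))\le g(x)-cs$ for small $s>0$. Moreover, $\sigma(s)-x\in F$ and $\|\sigma(s)-x\|\le s$. Hence
$$\|q|_F\|+\eta\ge c\quad\text{for every }q\in\widehat\partial_\eta g(x).$$
The restrictions to $F$ of a weak\* null sequence tend to zero in norm. So (2.1) gives $0\notin\partial g(0)$.

(c)⇒(a). Since $\bar w\in S\cap U$, we have $g(0)=\nu(0)$. Every trap for $(\nu,0)$ is a trap for $(g,0)$. Thus $0\in\partial_S\nu(0)$ would give $0\in\partial_{S\cap U}g(0)$, and then $0\in\partial g(0)$ by (3.2). $\square$

Call a Lipschitz arc $\sigma:[0,1]\to X$ *finite-dimensional* if its range lies in a finite-dimensional affine subspace. Take $S=\{\bar w\}$ in Proposition 3.3 and rescale time. We find that, under (H), $x^*\in\partial_\circ\nu(\bar x)$ if and only if
$$\limsup_{s\downarrow0}\frac{\nu(\sigma(s))-\nu(\bar x)-\langle x^*,\sigma(s)-\bar x\rangle}{s}\ge0\tag{3.3}$$
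for every finite-dimensional Lipschitz arc with $\sigma(0)=\bar x$.

A first consequence extends [1, Theorem 3.1]. Its second assertion is close to the existence theorems for descent curves in [5, 12].

**Theorem 3.1** (Necessary optimality condition) *Fix $\bar x$, and let $\bar y$ be qualified for the data $\varphi_k(\bar x,\cdot)$ and $G(\bar x)$, with parameter space $\{0\}$. If $\bar y$ is a local solution of $(P_{\bar x})$, then*
$$0\in\bigcup_{\lambda\in\Lambda}\sum_{k\in I}\lambda_k\circ\partial_y\varphi_k(\bar x,\bar y)+N(\bar y;G(\bar x)).$$
*If $\dim Y<\infty$, the same conclusion holds whenever no Lipschitz arc $\sigma$ in $G(\bar x)$ starting at $\bar y$ satisfies $\limsup_{s\downarrow0}s^{-1}[\varphi(\bar x,\sigma(s))-\varphi(\bar x,\bar y)]<0$.*

**Proof** Let $\nu$ equal $f(\bar x,\cdot)$ on a small closed ball centered at $\bar y$, and $+\infty$ elsewhere. It is l.s.c. by Proposition 3.1. We have $0\in\partial_\circ\nu(\bar y)$, by (2.4) in the first case and by (3.3) in the second. Now apply (3.2) and Proposition 3.1. $\square$

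## 4 Sensitivity analysis

### 4.1 The estimate and its exactness

**Theorem 4.1** *Let $\mu(\bar x)$ be finite, let $\bar y\in M(\bar x)$, and let $(\bar x,\bar y)$ be qualified. Then*
$$\partial_S\mu(\bar x)\subset\mathcal L(\bar x,\bar y)\quad\text{for every set }S\text{ attached to }\bar y.$$
*In particular:*

(i) *$\partial_\circ\mu(\bar x)\subset\mathcal L(\bar x,\bar y)$, with no assumption on $M$;*

(ii) (E) *holds if $\operatorname{gph}\mu$ is attached to $\bar y$, and hence if $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)$.*

**Proof** Combine Propositions 3.1 and 3.2. For (i), take $S=\{(\bar x,\mu(\bar x))\}$. For (ii), take $S=\operatorname{gph}\mu$ and use (2.4). $\square$

**Remark 4.1** By Remark 2.1, part (ii) contains [1, Theorem 4.1]. The usual estimate under inner semicompactness also follows. Given $x^*\in\partial\mu(\bar x)$, take $u_n$ as in (2.1). Suppose that, along a subsequence, solutions $y_n\in M(u_n)$ converge to a qualified solution $\bar y\in M(\bar x)$. Then apply the theorem to the set consisting of $(\bar x,\mu(\bar x))$ and the corresponding points $(u_n,\mu(u_n))$.

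**Example 4.1** Let $X=Y=\mathbb R$, $G\equiv\mathbb R$, and
$$\varphi_{1,2}(x,y)=-|x|\pm(xy-1)(x^2+y^2).$$
Then $\mu(x)=-|x|$, $M(0)=\{0\}$, and $M(x)=\{1/x\}$ for $x\ne0$. So $M$ is neither inner semicontinuous nor inner semicompact at $0$, and $\widehat\partial\mu(0)=\emptyset$.

The feasible point $y=0$ shows that $S=\{(u,-|u|+u^2)\mid u\in\mathbb R\}$ is attached to $0$. For $u\neq0$, inequality (2.3) holds at $(u,-|u|+u^2)$ with $x^*=-\operatorname{sign}u$, $p=0$, $\tau=|u|$ and $\varepsilon=2|u|$. Thus $\partial_S\mu(0)=\{-1,1\}=\partial\mu(0)$, and Theorem 4.1 yields (E).

Under (H), no stronger conclusion can be drawn from the value function and the set $S$.

**Theorem 4.2** *Assume* (H), *and let $(\bar x,\nu(\bar x))\in S\subset\operatorname{epi}\nu$.*

(i) *For every $x^*\notin\partial_S\nu(\bar x)$ there is a problem with $Y=\mathbb R$ and $m=1$ such that $\mu=\nu$, $M(\bar x)=\{0\}$, the point $(\bar x,0)$ is qualified, $S$ is attached to $0$, and $x^*\notin\mathcal L(\bar x,0)$.*

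(ii) *Estimate* (E) *holds for all problems with value function $\nu$, at all qualified solutions $\bar y\in M(\bar x)$ to which $S$ is attached, if and only if $\partial_S\nu(\bar x)=\partial\nu(\bar x)$.*

(iii) *Estimate* (E) *holds for all problems with value function $\nu$, at all qualified solutions $\bar y\in M(\bar x)$, if and only if every $x^*\in\partial\nu(\bar x)$ satisfies* (3.3) *along every finite-dimensional Lipschitz arc starting at $\bar x$.*

**Proof** (i) Take $g$ and $U$ from Proposition 3.3(c), and define
$$\varphi(x,y)=\begin{cases}g(x),&y<1,\\ \nu(x),&y\ge1,\end{cases}\qquad G(x)=\begin{cases}\{0\},&x=\bar x,\\ \{0,\ 1+\|x-\bar x\|^{-1}\},&x\ne\bar x.\end{cases}$$
The graph of $G$ is closed. The function $\varphi$ is l.s.c., because $\nu$ and $g$ are l.s.c. and $\nu\le g$. Since $g(\bar x)=\nu(\bar x)$, we have $\mu=\nu$ and $M(\bar x)=\{0\}$. The set $S$ is attached to $0$, since $S\cap U\subset\operatorname{epi}g=\mathcal E(\{0\})$.

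For $(x,y,r)$ near $(\bar x,0,\nu(\bar x))$, the distances to $\operatorname{gph}G\times\mathbb R$ and to $\operatorname{epi}\varphi$ are $|y|$ and $d((x,r),\operatorname{epi}g)$. The distance to the intersection is at most their sum, so $(\bar x,0)$ is qualified. Finally,
$$\partial\varphi(\bar x,0)=\partial g(\bar x)\times\{0\},\qquad N((\bar x,0);\operatorname{gph}G)=\{0\}\times\mathbb R.$$
Hence $\mathcal L(\bar x,0)=\partial g(\bar x)$, which does not contain $x^*$.

(ii) Sufficiency is Theorem 4.1. Necessity follows from (i) and (3.2).

(iii) Apply (ii) with $S=\{(\bar x,\nu(\bar x))\}$ and use (3.3). $\square$

**Remark 4.2** The condition in (iii) is strictly weaker than $\partial\nu(\bar x)=\widehat\partial\nu(\bar x)$. Let $\nu(x)=x\sin\log\log(1/|x|)$ near $0$, with $\nu(0)=0$. Then $\widehat\partial\nu(0)=\emptyset$ and $\partial\nu(0)=[-1,1]$. For $x^*\in[-1,1]$, the zeros of $\nu(x)-x^*x$ accumulate at $0$ from both sides. Every arc starting at $0$ meets a zero at arbitrarily small positive times, so (3.3) holds.

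### 4.2 Generic validity

We next show that, under a separability assumption, the full estimate can fail only on a topologically small set.

**Theorem 4.3** *Suppose that $X$ or $Y$ is separable. There is a set $\Sigma$, meager in $\operatorname{gph}\mu$, such that* (E) *holds whenever $(\bar x,\mu(\bar x))\in\operatorname{gph}\mu\setminus\Sigma$, $\bar y\in M(\bar x)$, and $(\bar x,\bar y)$ is qualified. If $X$ is separable, $\Sigma$ can be chosen to depend only on $\mu$.*

**Proof** Write $\Gamma=\operatorname{gph}\mu$.

*Case 1: $X$ is separable.* For $j\in\mathbb N$, the ball $j\mathbb B_{X^*}$ is weak\* compact and metrizable. Fix a compatible metric and a countable base $\mathcal W_j$ for it. For $W\in\mathcal W_j$ and $n\in\mathbb N$, let $O(W,n)$ consist of the points $(u,r)\in\Gamma$ for which there are $q\in W$ and $0<\tau<\rho\le1/n$ with
$$\inf_{x\in\mathbb B(u,\rho)}\big[\mu(x)-\langle q,x\rangle\big]>r-\langle q,u\rangle-\tau/n.\tag{4.1}$$
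This set is open in $\Gamma$, since (4.1) persists at nearby points with the same $q,\tau$ and a slightly smaller $\rho$. Its boundary in $\Gamma$ is therefore nowhere dense. Let $\Sigma$ be the union of these countably many boundaries.

Let $\bar w=(\bar x,\mu(\bar x))\in\Gamma\setminus\Sigma$ and $x^*\in\partial\mu(\bar x)$. Take sequences $u_l,\eta_l,x_l^*$ as in (2.1). For some $j$, the ball $j\mathbb B_{X^*}$ contains $x^*$ and all $x_l^*$. Fix $n$, and choose $W_n\in\mathcal W_j$ containing $x^*$ and of diameter less than $1/n$.

For large $l$ we have $x_l^*\in W_n$ and $\eta_l<1/(4n)$. Then, for a small $\rho>0$ depending on $l$,
$$\mu(x)-\mu(u_l)-\langle x_l^*,x-u_l\rangle\ge-\rho/(4n)\quad\text{on }\mathbb B(u_l,\rho).$$
Taking $\tau=\rho/2$, we get $(u_l,\mu(u_l))\in O(W_n,n)$. So $\bar w$ is in the closure of $O(W_n,n)$. It is not on the boundary, and hence $\bar w\in O(W_n,n)$.

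Let $q_n\in W_n$ and $\tau_n$ satisfy (4.1) at $\bar w$. Then $q_n\xrightarrow{w^*}x^*$, and (2.3) holds at $\bar w$ with $\varepsilon=1/n$, $\tau=\tau_n$ and $p=|\langle q_n-x^*,\cdot\rangle|$. Thus $x^*\in\partial_\circ\mu(\bar x)$, and Theorem 4.1(i) applies.

*Case 2: $Y$ is separable.* Let $\{V_j\}$ be a countable base of $Y$. Let $\Sigma$ be the union of the boundaries in $\Gamma$ of the relatively closed sets $\Gamma_j=\Gamma\cap\operatorname{cl}\mathcal E(V_j)$. Then $\Sigma$ is meager.

Let $\bar w=(\bar x,\mu(\bar x))\in\Gamma\setminus\Sigma$, let $\bar y\in M(\bar x)$, and let $V$ be a neighborhood of $\bar y$. Choose $j$ with $\bar y\in V_j\subset V$. Then $\bar w\in\Gamma_j$, so $\bar w$ is interior to $\Gamma_j$ in $\Gamma$. Thus $\Gamma$ is attached to $\bar y$, and Theorem 4.1(ii) applies. $\square$

**Remark 4.3** If $\mu$ is l.s.c., then
$$\operatorname{gph}\mu=\operatorname{epi}\mu\cap\bigcap_n\{(x,r)\mid\mu(x)>r-1/n\}$$
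is a $G_\delta$ subset of $X\times\mathbb R$. It is therefore a Baire space, and the complement of $\Sigma$ is dense in it. If $\mu$ is finite and continuous on an open set $\Omega$, the exceptional parameters in $\Omega$ form a meager subset of $X$.

**Example 4.2** (*Category cannot be replaced by measure.*) Let $C\subset\mathbb R$ be closed, nowhere dense and of positive measure. Take $m=1$, $G\equiv[0,1]$ and $\varphi(x,y)=-y\,d(x,C)$. Then $\mu=-d(\cdot,C)$. For $\bar x\in C$, the point $\bar y=0$ is a qualified solution. The function $\varphi$ has strict derivative zero at $(\bar x,0)$, so $\mathcal L(\bar x,0)=\{0\}$. But $\partial\mu(\bar x)$ contains $1$ or $-1$. Thus (E) fails at every point of $C$.

**Example 4.3** (*Theorem 4.3 is not a generic regularity statement.*) Consider the well-known function $\nu(x)=\int_0^x\mathbf 1_B$, where the measurable set $B\subset\mathbb R$ and its complement meet every interval in positive measure. Then $\{0,1\}\subset\partial\nu(x)$ for all $x$. The inclusion $\{0,1\}\subset\widehat\partial\nu(x)$ makes $x$ a strict local minimizer of $t\mapsto\nu(t)-t/2$, so it holds for at most countably many $x$. Nevertheless, for $\bar x$ outside a meager set, (E) holds at all qualified solutions of all problems with value function $\nu$.

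**Example 4.4** (*Separability cannot be omitted.*) Let $X=Y=\ell^2(T)$, with $T$ uncountable and unit vectors $e_t$. Put
$$R=(-\infty,0]\cup\{1/n\mid n\in\mathbb N\},\qquad C=\{x\mid x_t\in R\text{ for all }t\}.$$
Let $m=1$ and $\varphi=0$. Let $G(x)=\{e_t\mid x_t\le0\}$ for $x\in C$, and $G(x)=\emptyset$ otherwise. The graph of $G$ is closed, so all its points are qualified. Every $x$ has a zero coordinate, and hence $\mu=\delta_C$.

Given $\bar x\in C$, choose $t$ with $\bar x_t=0$, and put $\bar y=e_t$. The $t$-th coordinate is constant on $C$ near $\bar x+e_t/n$, so $-e_t\in\partial\mu(\bar x)$. On the other hand, $\operatorname{gph}G$ is invariant under $(x,y)\mapsto(x-se_t,y)$, $s\ge0$, on its part where $y=e_t$. This part is a relative neighborhood of $(\bar x,\bar y)$, so $x_t^*\ge0$ for all $x^*\in\mathcal L(\bar x,\bar y)$. Thus every point of the complete metric space $\operatorname{gph}\mu$ is exceptional.

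### 4.3 Semialgebraic value functions

The last theorem applies at every parameter, including the exceptional ones. Only $\mu$ has to be semialgebraic, and $Y$ may be infinite-dimensional.

**Theorem 4.4** *Let $X$ be a Euclidean space, and let $\operatorname{epi}\mu$ be semialgebraic. There is an integer $\kappa$, depending only on $\mu$, with the following property. Let $\mu(\bar x)$ be finite, let $\bar y\in M(\bar x)$, and let $(\bar x,\bar y)$ be qualified. Suppose that every sequence $u_n\xrightarrow{\mu}\bar x$ admits $y_n\to\bar y$ such that, for large $n$,*
$$y_n\in G(u_n),\qquad\varphi(u_n,y_n)\le\mu(u_n)+\|u_n-\bar x\|^\kappa.$$
*Then* (E) *holds.*

**Proof** Let $\mu(\bar x)$ be finite, $x^*\in X$ and $t>0$. Define $\theta(\bar x,x^*,t)$ as the supremum of those $\tau\in[0,t]$ for which some $u$ satisfies $\|u-\bar x\|+|\mu(u)-\mu(\bar x)|\le t$ and
$$\mu(x)\ge\mu(u)+\langle x^*,x-u\rangle-t\|x-u\|\quad\text{whenever }\|x-u\|\le\tau.\tag{4.2}$$
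By the Tarski–Seidenberg theorem [3], the graph of $\theta$ is described by sign conditions on finitely many polynomials. Let $\beta$ be the sum of their degrees, and put $\kappa=\beta+2$.

Fix $\bar x$ and $x^*\in\partial\mu(\bar x)$, and write $\theta(t)$ for $\theta(\bar x,x^*,t)$. By (2.1), $\theta(t)>0$ for all $t>0$. Substitute $\bar x$ and $x^*$ into the polynomials, and let $P(t,s)$ be the product of those that do not vanish identically. Then $P(t,\theta(t))=0$. Otherwise all the signs would be constant near $(t,\theta(t))$, and the graph of $\theta(\cdot)$ would contain an open set.

Since $\theta>0$, we may cancel a power of $s$ and assume that $P(\cdot,0)\not\equiv0$. As $\deg P\le\beta$ and $\theta(t)\le t$, there are $a,b>0$ such that, for small $t$,
$$at^\beta\le|P(t,0)|=|P(t,0)-P(t,\theta(t))|\le b\,\theta(t).$$
So $\theta(t)>t^{\beta+1}$ for small $t$. Choose $u=u(t)$ as in the definition of $\theta$, with $\tau=t^{\beta+1}$, and put $r=\mu(u)+\|u-\bar x\|^\kappa$. Then $r\le\mu(u)+t\tau$, and (4.2) gives
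$$\mu(x)\ge r+\langle x^*,x-u\rangle-2t\tau\quad\text{whenever }\|x-u\|\le\tau.$$
By (2.3), $(u,r)$ is a $(3t,0)$-trap. Letting $t\downarrow0$, we get $x^*\in\partial_S\mu(\bar x)$ for
$$S=\{(u,\mu(u)+\|u-\bar x\|^\kappa)\mid\mu(u)\in\mathbb R\}.$$
The hypothesis implies that $S$ is attached to $\bar y$, so Theorem 4.1 applies. $\square$

**Remark 4.4** No exponent works for all $\mu$. For $j\in\mathbb N$, let $\nu(x)=\min\{0,|x_2|-x_1^{2j}\}$ on $\mathbb R^2$. Use the problem from the proof of Theorem 4.2 with $\bar x=0$ and $g=0$. The point $y=0$ is $\|x\|^{2j}$-optimal for every $x$. Yet $\mathcal L(0,0)=\{0\}$, while $(0,1)\in\partial\nu(0)$.

## 5 Concluding remarks

The sensitivity estimate of [1] is a special case of an inclusion that holds at every qualified solution. Under (H) this inclusion is the best possible one in terms of the value function and the attached set, and (3.3) decides when no assumption on the solution map is needed. If $X$ or $Y$ is separable, the full estimate holds outside a meager subset of the graph of $\mu$.

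We have not proved the converse in Theorem 4.2 for nonseparable parameter spaces, or for non-Lipschitz value functions in infinite dimensions. Theorem 4.1 remains valid there, but we do not know whether it is optimal. Analogues for singular and directional subdifferentials are also left open.
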